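# Clustering High-dimensional Time Series without Sparsity: A Staircase of Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series can be grouped by cross-predictability: in a vector autoregression with a block diagonal transition matrix, the clusters are the blocks. We ask how long $d$ series must be observed when the blocks are dense and of any size, and an unknown noise covariance may couple different clusters. We assume a stationary Gaussian model with three fixed, known constants. The transition matrix has norm at most $\alpha<1$, the stationary covariance has spectrum in $[1,\kappa]$, and each cluster has connectivity at least $\gamma$. Let $\epsilon_q$ be the error of $q$ Chebyshev iterations at condition number $\kappa$. If $\gamma\ge6\alpha\epsilon_q$, a polynomial-time algorithm recovers all clusters exactly from one trajectory of length $O(d(\log d/d)^{1/(2q)})$. If $\gamma\le\frac23\alpha\epsilon_{q-1}$, every algorithm needs this order, even for two clusters. Thus a length polynomially smaller than $d$ always suffices in this class. For $1<\kappa<5/4$ the two ranges overlap for every $q$, and the optimal length passes through all the exponents $1/2,\,3/4,\,5/6,\dots$

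## 1 INTRODUCTION

Sensor networks, markets and neural recordings often produce many more series than time points. A first step in analyzing such data is to divide the $d$ series into groups that drive one another. Hong, Gu and Whitehouse [1] formalized this as clustering by *cross-predictability*. Their model is a vector autoregression (VAR) with a block diagonal transition matrix. The noise may be correlated across blocks, as happens when unrelated sensors share an environment.

Their method first estimates the transition matrix. When the length $T$ is below $d$, this relies on sparsity, and their guarantee needs every cluster to have far fewer than $T$ members. The basic question for the model is therefore unanswered: how much data does the *partition* require when the clusters are too large for the matrix to be estimated?

We show that the answer is governed by the rates
$$N_q(d)=d\left(\frac{\log d}{d}\right)^{1/(2q)},\qquad q=1,2,\dots$$
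Here $q$ is the number of Chebyshev iterations needed to solve the population Yule–Walker equations to an accuracy comparable with the connectivity of the clusters. Each further iteration raises the exponent of the sample complexity.

Specifically, we consider Gaussian models with a fixed norm bound $\alpha<1$, condition number $\kappa$ and connectivity $\gamma$. We give a polynomial-time algorithm that attains $N_q(d)$, with no assumption on sparsity, on signs, or on the number and sizes of the clusters. We also prove a lower bound of the same order, logarithm included, for all algorithms. The two theorems locate each transition up to a factor of 9 in $\gamma$. To our knowledge, these are the first guarantees with $T=o(d)$ for arbitrary dense blocks under unknown correlated noise, and the first matching lower bounds.

**Notations** We write $|x|$ for the Euclidean norm, $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. The indicator vector of $S$ is $\mathbf 1_S$. For a random variable, $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$. The Laplacian of a square matrix $W$ is $\mathcal L(W)=\operatorname{diag}((W+W^\top)\mathbf 1)-W-W^\top$, so that $x^\top\mathcal L(W)x=\sum_{i,j}W_{ij}(x_i-x_j)^2$. Constants $c,C>0$ and the meaning of "large $d$" depend only on $\alpha,\kappa,\gamma,q$.

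## 2 RELATED WORK

Two lines of work are closest to ours.

**Clustering in Autoregressive Models** The method of [1] builds on sparse VAR estimation [2, 3]. Its guarantee involves the product of two inradii. For a cluster of $s$ series with bounded covariance, each inradius is $O(s^{-1/2})$, so the condition forces $T\gtrsim s^2\log d$. Estimating a general dense transition matrix requires $T\gtrsim d$ [4].

Other work generates the dynamics from a stochastic block model and clusters the eigenvectors of an estimated transition matrix [5] or of a sample covariance [6, 7]. Variable clustering [8] assumes a block-constant covariance. These methods use low-rank structure that is aligned with the clusters. Our blocks may have full rank and arbitrary signs, and the covariance need not respect the partition.

**Inference with Fewer Samples than Dimensions** Kong and Valiant [9, 10] combined polynomial approximation with unbiased estimates of matrix powers. From independent samples with a well-conditioned unknown covariance, they estimate the explained variance of a regression to accuracy $\epsilon$ with $d^{1-\Theta(1/\log(1/\epsilon))}$ samples. Lower bounds by moment matching appear in [10, 11]. An infinite sequence of critical exponents also occurs for Wishart matrices [12].

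We take polynomial approximation and moment matching from this literature. We also use Lindeberg's device of replacing one weak component at a time. The differences are that we estimate a whole graph in spectral norm, from a single dependent trajectory, and that our bounds agree in both the exponent and the logarithm.

## 3 METHODOLOGY

### 3.1 The VAR Model

We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary process
$$X_{t+1}=AX_t+Z_t,\qquad Z_t\sim N(0,\Psi)\ \text{i.i.d.}$$
Both $A$ and $\Psi$ are unknown. Put $\Sigma=\mathbb EX_tX_t^\top$ and $\Gamma=\mathbb EX_{t+1}X_t^\top=A\Sigma$. We assume
$$\|A\|\le\alpha<1,\qquad I\preceq\Sigma\preceq\kappa I,\qquad\kappa>1.\tag{3.1}$$
The *cross-predictability graph* gives the pair $\{i,j\}$ the weight $A_{ij}^2+A_{ji}^2$. Its Laplacian is $\mathcal L(A\circ A)$.

### 3.2 The Proposed Clustering Algorithm

We replace the inverse in $A=\Gamma\Sigma^{-1}$ by a polynomial. Let $\mathrm{Ch}_q$ be the Chebyshev polynomial of degree $q$, and define
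$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\epsilon_q=\frac1{\cosh(q\theta)},\qquad R_q(x)=\epsilon_q\,\mathrm{Ch}_q\!\left(\frac{\kappa+1-2x}{\kappa-1}\right).$$
Then $R_q(0)=1$ and $|R_q|\le\epsilon_q$ on $[1,\kappa]$. Write $1-R_q(x)=x\sum_{j<q}c_jx^j$. The matrix
$$\tilde A=\Gamma\sum_{j<q}c_j\Sigma^j=A(I-R_q(\Sigma))\quad\text{satisfies}\quad\|\tilde A-A\|\le\alpha\epsilon_q.\tag{3.2}$$
We estimate $\tilde A$ twice, multiply the estimates entrywise, and cluster the resulting graph.

**Algorithm 1: Clustering without Sparsity**

*Input:* $X_1,\dots,X_T$ and $\kappa,\gamma,q$.

1. Set $n=\min(d,\lfloor T/(4q)\rfloor)$. Take the $2q$ segments of $n+1$ observations that start at times $1,\,2n+1,\,4n+1,\dots$
2. Compute $\hat\Gamma=\frac1n\sum_tX_{t+1}X_t^\top$ on the first segment. Compute $\hat\Sigma_1,\dots,\hat\Sigma_{q-1}$, each of the form $\frac1n\sum_tX_tX_t^\top$ with $n$ terms, on the next $q-1$ segments. Set $\hat A=\hat\Gamma\sum_{j<q}c_j\hat\Sigma_1\cdots\hat\Sigma_j$.
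3. Compute $\hat A'$ in the same way from the other $q$ segments. Set $\hat W=\hat A\circ\hat A'$.
4. With $\lambda=2\gamma^2/5$, solve
$$\min_Y\ \langle\mathcal L(\hat W)-\lambda I,Y\rangle\quad\text{subject to}\quad Y\succeq0,\ \ Y_{ij}\ge0,\ \ Y\mathbf 1=\mathbf 1.\tag{3.3}$$

*Output:* the connected components of $\{(i,j):Y_{ij}>1/(2d)\}$.

### 3.3 Discussion

The matrix $\hat A$ is a poor estimate of $A$. Its entries have variance of order $v=n^{-1}(d/n)^{q-1}$, while a typical squared entry of a large dense block is of order $1/d$. However, the errors in $\hat W$ are essentially centered, and we prove that their spectral norm is $o(1)$ once $v\sqrt{d\log d}=o(1)$. This gives the rate $N_q(d)$.

The lower bound comes from cancellation. Suppose a series is linked to a response by two chains of $q$ covariances. The chains can reinforce or cancel in the regression coefficient, so one sign decides whether the series predicts the response. That sign is visible only in statistics that traverse the whole cycle of length $2q$.

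Program (3.3) is a trace-penalized form of the Peng–Wei relaxation [15]. Our analysis of it is a version, for signed noisy weights, of the spectral proximity condition of Ling and Strohmer [16].

## 4 MAIN RESULTS

### 4.1 Preliminaries

**Definition 4.1 (Model Class).** *The class $\mathcal M_d(\alpha,\kappa,\gamma)$ consists of the models satisfying (3.1) in which $A$ is block diagonal with respect to a partition $\mathcal C_1,\dots,\mathcal C_k$, and*
$$x^\top\mathcal L(A\circ A)x\ge\gamma^2|x|^2\quad\text{whenever }x\text{ sums to zero on every }\mathcal C_l.$$

Thus each cluster has algebraic connectivity at least $\gamma^2>0$, which makes the partition identifiable. Singletons are allowed. No individual coefficient needs to be large: a block of size $s$ whose entries all have magnitude $\alpha/\sqrt s$ has algebraic connectivity $2\alpha^2$.

**Definition 4.2 (Sample Complexity).** *$T^*(d)$ is the least $T$ for which some estimator outputs the true partition with probability at least $1/2$ under every model in $\mathcal M_d(\alpha,\kappa,\gamma)$.*

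### 4.2 Theoretical Guarantees

Fix $\alpha\in(0,1)$, $\kappa>1$, $\gamma>0$ and an integer $q\ge1$, and let $d$ be large.

**Theorem 4.3.** *Suppose $\gamma\ge6\alpha\epsilon_q$ and $T\ge CN_q(d)$. Under every model in $\mathcal M_d(\alpha,\kappa,\gamma)$, Algorithm 1 outputs the true partition with probability at least $1-1/d$. It runs in polynomial time.*

**Theorem 4.4.** *Suppose $\gamma\le\frac23\alpha\epsilon_{q-1}$. For every estimator, each statement below holds for some model in $\mathcal M_d(\alpha,\kappa,\gamma)$ with exactly two clusters, both of size at least $d/3$.*

*(a) If $T\le cN_q(d)$, the estimator outputs the true partition with probability at most $Cd^{-1/2}$.*

*(b) If $T\le cd^{1-1/(2q)}$, the expected number of pairs of series that it wrongly joins or separates is at least $cd^2$.*

Both proofs are in the supplementary material. Together the theorems give the following.

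**Corollary 4.5.** *(a) If $6\epsilon_q\le\gamma/\alpha\le\frac23\epsilon_{q-1}$, then*
$$T^*(d)\asymp d^{1-\frac1{2q}}(\log d)^{\frac1{2q}}.$$
*For $1<\kappa<5/4$, this interval has nonempty interior for every $q\ge1$.*

*(b) For every $\kappa>1$ and $\gamma\le\alpha/2$, we have $cN_{q_-}(d)\le T^*(d)\le CN_{q_+}(d)$, where*
$$q_-=1+\left\lfloor\frac1\theta\operatorname{arccosh}\frac{2\alpha}{3\gamma}\right\rfloor,\qquad q_+=\left\lceil\frac1\theta\operatorname{arccosh}\frac{6\alpha}\gamma\right\rceil.$$

*Proof.* The bounds restate the theorems. For the last claim in (a), note that $\epsilon_{q-1}/\epsilon_q\ge\cosh\theta=(\kappa+1)/(\kappa-1)>9$. ∎

**Remark 4.6 (Sample Complexity).** For fixed $\kappa$, both $q_\pm$ equal $(1+o(1))\log(\alpha/\gamma)/\theta$ as $\gamma/\alpha\to0$. For $\kappa\ge2$ and $\gamma\le\alpha/2$, both are of order $\sqrt\kappa\log(\alpha/\gamma)$. So the exponent is below 1 for each fixed class, but no exponent below 1 works for all condition numbers.

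**Remark 4.7 (Noise across Clusters).** The higher steps are caused by correlation between clusters. If $\Psi$ is block diagonal too, the graph $\Gamma\circ\Gamma+\Sigma\circ\Sigma$ has no edges between clusters. Its algebraic connectivity within clusters is at least $\gamma^2/2$, because for diagonal $D$,
$$(DA-AD)\Sigma=(D\Gamma-\Gamma D)-A(D\Sigma-\Sigma D).$$
The proof of Theorem 4.3, applied to this graph with $q=1$ and $\lambda=\gamma^2/4$, then needs only $T\ge C\sqrt{d\log d}$.

**Remark 4.8 (Approximate Blocks).** Theorem 4.3 also holds if $A$ satisfies (3.1) and lies within spectral distance $\gamma/6-\alpha\epsilon_q$ of a block diagonal matrix of connectivity $\gamma$. The proof uses only that $\tilde A$ is within $\gamma/6$ of that matrix.

## 5 CONCLUSIONS

In Gaussian autoregressions with fixed stability, conditioning and connectivity, clusters can be recovered from polynomially fewer observations than series, without sparsity. Correlation across clusters raises the exponent in steps, and each step corresponds to one iteration of a linear solver.

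Our results do not give the exact order of $T^*(d)$ between the intervals of Corollary 4.5(a). Non-Gaussian noise and parameters that vary with $d$ are also left open. The constants grow with $q$, and we have not evaluated the algorithm experimentally.

# Supplementary Material

## A PROOF OF THEOREM 4.3

Let $p=\lceil2\log d\rceil$. For large $d$ we have $p\le\sqrt d\le n\le d$.

Consecutive segments are $n$ steps apart. The mutual information between $X_t$ and $X_{t+n}$ is
$$-\tfrac12\log\det\big(I-\Sigma^{-1/2}A^n\Sigma(A^n)^\top\Sigma^{-1/2}\big)\le d\kappa\alpha^{2n}.$$
By Pinsker's inequality and the Markov property, the segments are within total variation $2q\sqrt{d\kappa}\,\alpha^n\le d^{-2}$ of independent stationary segments. We treat them as independent from now on. The covariance of a whole segment has norm at most $2\kappa/(1-\alpha)$.

### A.1 A Comparison Lemma

Let $G,H$ be independent $n\times d$ standard Gaussian matrices. Set $F=G^\top H$ and $\sigma=n^{-1}(d/n)^{(q-1)/2}$.

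**Lemma A.1.** *For every seminorm $\nu$ on $d\times d$ matrices, $[\nu(\hat A-\tilde A)]_p\le C\sigma[\nu(F)]_p$.*

*Proof.* We use two standard facts. Decoupling is applied to sample covariances in a similar way in [13].

*Contraction.* If a centered Gaussian vector $\xi$ has covariance at most $s^2I$, then $\mathbb E\phi(\xi)\le\mathbb E\phi(sg)$ for convex $\phi$ and standard Gaussian $g$. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

*Decoupling.* Let $(U,V)$ be jointly centered Gaussian, with an independent copy $(U',V')$. Put $U_\pm=(U\pm U')/\sqrt2$, and define $V_\pm$ likewise. Then
$$U^\top V-U'^\top V'=U_+^\top V_-+U_-^\top V_+,$$
and $(U_+,V_+)$, $(U_-,V_-)$ are independent copies of $(U,V)$. By Jensen's inequality, inside the $L^p$ norm of a seminorm we may replace $U^\top V-\mathbb EU^\top V$ by $U^\top V'$ at the cost of a factor 2.

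Write each sample covariance in $\hat A$ as its mean plus a centered part. Then $\hat A-\tilde A$ is a sum of at most $C$ terms $M_0E_1M_1\cdots E_hM_h$ with $1\le h\le q$. The $M_s$ are deterministic with $\|M_s\|\le C$, and the $E_s$ are independent centered sample covariances. Decoupling each $E_s$ in turn replaces such a term by
$$n^{-h}(U_1M_0^\top)^\top R\,V_hM_h,\qquad R=\prod_{s=1}^{h-1}V_sM_sU_{s+1}^\top\in\mathbb R^{n\times n}.$$
Here all $U_s,V_s$ are independent Gaussian $n\times d$ matrices whose vectorizations have covariance at most $CI$.

Condition on $R$, and apply contraction to $U_1M_0^\top$ and to $RV_hM_h$. The term contributes at most $Cn^{-h}[\|R\|]_p[\nu(F)]_p$.

Given $U_{s+1}$, the factor $V_sM_sU_{s+1}^\top$ is an $n\times n$ Gaussian matrix with covariance at most $C\|U_{s+1}\|^2I$. The norm of a standard Gaussian $a\times b$ matrix has $L^p$ norm at most $C(\sqrt a+\sqrt b+\sqrt p)$. Contraction therefore gives $[\|V_sM_sU_{s+1}^\top\|]_p\le C\sqrt{nd}$. The factors of $R$ are independent, so
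$$n^{-h}[\|R\|]_p\le Cn^{-1}(d/n)^{(h-1)/2}\le C\sigma.\qquad∎$$

### A.2 Estimating the Graph

Define the norm
$$\|M\|_*=\|M\|+\max_S\big(\|M\mathbf 1_S\|_\infty+\|M^\top\mathbf 1_S\|_\infty\big),$$
where $S$ ranges over the true clusters and the set of all series.

**Lemma A.2.** *Let $\xi=\sigma^2n\sqrt{dp}=(d/n)^q\sqrt{p/d}$. Then $[\|\hat W-\tilde A\circ\tilde A\|_*]_p\le C(\xi+\sqrt\xi)$.*

*Proof.* We use the matrix Rosenthal inequality [14, Theorem A.1]. If $\Xi$ has independent rows $\xi_i$ of dimension at most $d^2$, it gives
$$[\|\Xi\|]_p\le\Big\|\sum_i\mathbb E\xi_i\xi_i^\top\Big\|^{1/2}+C\sqrt p\,\big[\max_i|\xi_i|\big]_p.\tag{A.1}$$
Also, a maximum of $O(d^2)$ variables costs only a constant factor in $L^p$.

Expand $\hat W$ around $\tilde A\circ\tilde A$ and apply Lemma A.1. For the product of the two errors, apply it twice, conditionally. This gives
$$[\|\hat W-\tilde A\circ\tilde A\|_*]_p\le C\sigma^2[\|F\circ F'\|_*]_p+C\sigma[\|\tilde A\circ F\|_*]_p,$$
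where $F'=G'^\top H'$ is an independent copy of $F$. Let $g_i,h_j,g_i',h_j'$ be the columns of $G,H,G',H'$. Below, $\zeta_j,\zeta_j'$ are independent standard normal variables.

*First term.* We have $(F\circ F')_{ij}=\langle g_i\otimes g_i',h_j\otimes h_j'\rangle$. The matrix $\mathcal H$ with rows $h_j\otimes h_j'$ has independent isotropic rows. By (A.1),
$$[\|\mathcal H\|]_p\le\sqrt d+Cn\sqrt p\le Cn\sqrt p.$$
Given $\mathcal H$, the rows of $F\circ F'$ are independent with second moment matrix $\mathcal H\mathcal H^\top$. Unconditionally, row $i$ is distributed as $|g_i||g_i'|(\zeta_j\zeta_j')_j$. Its length has $L^p$ norm at most $Cn\sqrt d$. Its sum over any fixed set has $L^p$ norm at most $Cn\sqrt{dp}$, and the same holds for columns. Applying (A.1) conditionally yields $[\|F\circ F'\|_*]_p\le Cn\sqrt{dp}$.

*Second term.* Given $H$, the rows of $\tilde A\circ F$ are independent. Their second moment matrices sum to $(\tilde A^\top\tilde A)\circ(H^\top H)$, which has norm at most $\|\tilde A\|^2\max_j|h_j|^2$ by Schur's inequality. Row $i$ is distributed as $|g_i|(\tilde A_{ij}\zeta_j)_j$. Its length and its sum over any fixed set have $L^p$ norm at most $C\sqrt{np}$, and likewise for columns. Hence $[\|\tilde A\circ F\|_*]_p\le Cp\sqrt n$.

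Finally, $\sigma p\sqrt n=p(dp)^{-1/4}\sqrt\xi\le C\sqrt\xi$. ∎

### A.3 Exact Rounding

Write $\mathbf 1_l=\mathbf 1_{\mathcal C_l}$ and $d_l=|\mathcal C_l|$. Let $P=\sum_l\mathbf 1_l\mathbf 1_l^\top/d_l$ and $Q=I-P$.

**Lemma A.3.** *Let $L$ be symmetric, with $QLQ\succeq\Lambda Q$ and $\|L\mathbf 1_l\|_\infty\le\eta$ for all $l$. If $6\eta<\lambda<\Lambda$, then $P$ is the unique minimizer of $\langle L-\lambda I,Y\rangle$ under the constraints of (3.3).*

*Proof.* Let $Y$ be feasible. Put $D=Y-P$ and $z_l=\mathbf 1_l^\top Y(\mathbf 1-\mathbf 1_l)\ge0$. Then
$$QDQ=QYQ\succeq0,\qquad\|D\mathbf 1_l\|_1=2z_l,\qquad-\langle P,D\rangle=\sum_lz_l/d_l.$$
Since $\|(2I-P)L\mathbf 1_l\|_\infty\le3\eta$,
$$\begin{aligned}\langle L-\lambda I,D\rangle&=\langle L-\lambda I,QYQ\rangle+\sum_l\frac{\langle(2I-P)L\mathbf 1_l,D\mathbf 1_l\rangle}{d_l}-\lambda\langle P,D\rangle\\&\ge(\Lambda-\lambda)\operatorname{tr}(QYQ)+(\lambda-6\eta)\sum_l\frac{z_l}{d_l}.\end{aligned}$$
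Moreover $D=QYQ+DP+PD-PDP$, so $|D_{ij}|\le\operatorname{tr}(QYQ)+6\sum_lz_l/d_l$. This proves uniqueness. ∎

*Proof of Theorem 4.3.* Taking the constant in $T\ge CN_q(d)$ large makes $\xi$ as small as we wish. By Lemma A.2 and Markov's inequality, with probability at least $1-2d^{-2}$,
$$\|\hat W-\tilde A\circ\tilde A\|_*\le\tau:=\gamma^2/200.$$
Let $L=\mathcal L(\hat W)$ and $\tilde L=\mathcal L(\tilde A\circ\tilde A)$. On this event $\|L-\tilde L\|\le3\tau$ and $\|(L-\tilde L)\mathbf 1_l\|_\infty\le2\tau$.

By (3.2), $\|\tilde A-A\|\le\gamma/6$. For any matrix $M$,
$$\big(x^\top\mathcal L(M\circ M)x\big)^{1/2}=\|\operatorname{diag}(x)M-M\operatorname{diag}(x)\|_F\le2\|M\||x|.\tag{A.2}$$
The triangle inequality now gives $Q\tilde LQ\succeq(2\gamma/3)^2Q$.

Between clusters, $\tilde A$ agrees with $\tilde A-A$, whose rows and columns have length at most $\gamma/6$. Hence $\|\tilde L\mathbf 1_l\|_\infty\le\gamma^2/18$.

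Lemma A.3 applies with $\Lambda=4\gamma^2/9-3\tau$ and $6\eta=\gamma^2/3+12\tau$, which lie on either side of $\lambda=2\gamma^2/5$. Its proof also shows that inverse polynomial accuracy in (3.3) suffices for the thresholding step. So the algorithm runs in polynomial time. ∎

## B PROOF OF THEOREM 4.4

Put $\ell=2q$ and $\epsilon=\epsilon_{q-1}$. In our hard models every series is a *source* or a *sink*. The vector of sources is i.i.d. over time. Each sink is a linear function of the previous sources plus independent noise. The pairs (sources at time $t$, sinks at time $t+1$) are then i.i.d., and the trajectory is a function of $n=T+1$ such pairs. We describe the law of one pair.

### B.1 A Cycle with One Hidden Sign

The first lemma is the classical worst case for Krylov methods (cf. [17]).

**Lemma B.1.** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,q-1$, with spectrum in $[1,\kappa]$ and nonpositive off-diagonal entries. There are also a unit vector $b$ and a scalar $\omega$ with $b_0=\epsilon$ and $Jb=\omega e_{q-1}$.*

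*Proof.* For $q=1$ take $J=b=1$. Otherwise let $x_0<\dots<x_{q-1}$ be the points of $[1,\kappa]$ where $R_{q-1}(x_i)=(-1)^i\epsilon$. Let $w_i$ be the Lagrange weights with $\sum_iw_i\pi(x_i)=\pi(0)$ for all polynomials $\pi$ of degree below $q$. The sign of $w_i$ is $(-1)^i$, so taking $\pi=R_{q-1}$ gives $\epsilon\sum_i|w_i|=1$.

Define unit vectors $e=(\sqrt{\epsilon|w_i|})_i$ and $b=((-1)^i\sqrt{\epsilon|w_i|})_i$, and let $\Lambda=\operatorname{diag}(x_i)$. Then $\langle b,e\rangle=\epsilon$, and $\langle b,\Lambda^je\rangle=0$ for $1\le j<q$.

Apply Gram–Schmidt to $e,\Lambda e,\dots,\Lambda^{q-1}e$. In the resulting basis $\Lambda$ is tridiagonal, and $\Lambda b$ is orthogonal to the first $q-1$ basis vectors. Changing the signs of basis vectors other than $e$ makes the off-diagonal entries nonpositive. ∎

Write
$$J=\begin{pmatrix}a&f^\top\\f&S+ff^\top/a\end{pmatrix},\qquad b=(\epsilon,b'),\qquad S'=S+\frac{ff^\top}{2a},\qquad b''=\omega S'^{-1}e_{q-1}.$$
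For $q=1$, the objects $f,S,S',b',b''$ and the vectors $u,u'$ below are empty.

For $q\ge2$, the vector $f$ is a multiple of $e_1$, and $Jb=\omega e_{q-1}$ reads $f^\top b'=-a\epsilon$ and $Sb'=\omega e_{q-1}$. The matrices $S,S'$ are tridiagonal. They have spectrum in $[1,\kappa]$, since they lie between a Schur complement and a principal submatrix of $J$. Their off-diagonal entries are nonpositive, so their inverses are entrywise nonnegative. So is $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$. Hence $|b''|\le|b'|\le1$.

A *probe* is a source $x\sim N(0,a)$. A *gadget* attached to it has sources
$$u=\frac{f}{\sqrt2\,a}x+N(0,S),\qquad u'\sim N(0,S'),$$
with independent Gaussian terms, and one sink
$$y=\begin{cases}\alpha(\epsilon x/\sqrt2+b'^\top u)+\text{noise}&\text{(active)},\\\alpha\,b''^\top u'+\text{noise}&\text{(inactive)}.\end{cases}$$
The signal has variance at most $\alpha^2\kappa<\kappa$, and we choose the noise so that $\operatorname{Var}y=\kappa$. Only an active sink has a nonzero coefficient on the probe.

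Let $v^\pm=(u\pm u')/\sqrt2$, and use the coordinates
$$\zeta=(\zeta_0,\dots,\zeta_{\ell-1})=(x,v_1^+,\dots,v_{q-1}^+,y,v_{q-1}^-,\dots,v_1^-).$$
Let $\Omega_+$ and $\Omega_-$ be the covariance of $\zeta$ in the active and inactive cases. Both are positive definite.

For $q\ge2$, the active signal equals $\alpha b'^\top(u-fx/(\sqrt2a))$. So $y$ is independent of $x$ in both cases. The vectors $v^\pm$ are independent with covariance $S'$, and
$$\operatorname{Cov}(v^\pm,x)=\frac f2,\qquad\operatorname{Cov}(v^+,y)=\frac{\alpha\omega}{\sqrt2}e_{q-1}.$$
Finally, $\operatorname{Cov}(v^-,y)$ equals $\operatorname{Cov}(v^+,y)$ in the active case and its negative in the inactive case.

Thus **the off-diagonal entries of $\Omega_\pm$ are supported on the cycle $0,1,\dots,\ell-1,0$, and the two matrices differ only in the sign of one edge.** For $q=1$ they differ only in the entry $\{0,1\}$.

### B.2 The Hard Models

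Let $m=\lfloor d/(18\ell-17)\rfloor$ and $\chi\in\{1,2\}^m$. There are $m$ independent probes and two *communities*. Each probe has one gadget in each community, and the two are independent given the probe. The gadget of probe $i$ in community $\chi_i$ is active, and its other gadget is inactive.

Each community consists of *cells* $1,\dots,\ell$. Cell $q$ holds the sinks. The cells are filled as follows.

- Each cell $j<\ell$ holds coordinate $\zeta_j$ of the community's $m$ gadgets.
- Each cell $j<\ell$ holds coordinate $\zeta_j$ of $m$ *spare* gadgets. These are independent inactive gadgets whose probes have been deleted.
- Each cell $j<\ell$ holds $m$ independent *free* coordinates with law $N(0,\kappa)$.
- Each cell $j\ne q$ holds $3m$ independent *wired* sources with law $N(0,\kappa)$. Each of these drives its own sink in cell $q$, with coefficient $\alpha$ and noise variance $(1-\alpha^2)\kappa$.

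This uses $(18\ell-17)m$ series. The remaining $O(1)$ series are free coordinates in cell $\ell$ of community 1. Finally, rotate each cell by an independent Haar special orthogonal matrix, constant in time. The probes are not rotated.

The transition matrix is block diagonal for the partition $\pi_\chi$ that adds probe $i$ to community $\chi_i$. Both parts have size at least $d/3$.

**Lemma B.2.** *With probability $1-o(1)$ over the rotations, uniformly in $\chi$, the model lies in $\mathcal M_d(\alpha,\kappa,\gamma)$ with partition $\pi_\chi$.*

*Proof.* Before rotation, the rows of $A$ have disjoint supports and length at most $\alpha$. So $\|A\|\le\alpha$.

The sinks have covariance $\kappa I$ and are independent of the sources at the same time. Consider a probe $x$ and the vectors $u^{(1)},u^{(2)}$ of its two gadgets. The pair $(x,(u^{(1)}+u^{(2)})/\sqrt2)$ has covariance $J$. The vector $(u^{(1)}-u^{(2)})/\sqrt2$ is independent of it, with covariance $S$. All other sources form independent blocks with covariance $S'$ or $\kappa$. Hence $I\preceq\Sigma\preceq\kappa I$.

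It remains to check connectivity. Fix a cluster, and let $d_Y$ be its number of sinks. For a sink $i$ and a source $j$ in it, $\mathbb EA_{ij}^2=\mu_j/d_Y$. For probes, $\mu_j=\alpha^2\epsilon^2/2$. At least half of each cell is wired, so $\mu_j\ge\alpha^2/2$ for the other sources, and $\sum_j\mu_j/d_Y\ge\alpha^2/2$.

Let $z$ be a vector on this cluster, with mean $\bar z$ over the sinks. Then
$$\mathbb E\,z^\top\mathcal L(A\circ A)z=\frac{\sum_j\mu_j}{d_Y}\sum_{i\text{ sink}}(z_i-\bar z)^2+\sum_{j\text{ source}}\mu_j(z_j-\bar z)^2.$$
So the expected graph has algebraic connectivity at least $\alpha^2\epsilon^2/2\ge9\gamma^2/8$. It suffices to show that $E=\mathcal L(A\circ A)-\mathbb E\mathcal L(A\circ A)$ tends to zero in norm, in probability.

By (A.2), the gradient of $z^\top\mathcal L(A\circ A)w$ in $A$ has Frobenius norm at most $8|z|\|w\|_\infty$ on $\{\|A\|\le1\}$. On a product of special orthogonal groups of dimensions at least $m$, a $K$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cmt^2/K^2}$ [18, Theorem 5.17]. Therefore
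$$\mathbb P(|z^\top Ew|>t)\le2\exp\left(-\frac{cdt^2}{|z|^2\|w\|_\infty^2}\right).$$
Split a unit vector as $z=z'+z''$, where $z'$ keeps the at most $\sqrt d$ entries larger than $d^{-1/4}$ in magnitude. Then $z^\top Ez=z'^\top Ez'+(z+z')^\top Ez''$.

Since $\|E\|\le8$, it is enough to control each term on a $t$-net, for fixed small $t$. The first net has $e^{O(\sqrt d\log d)}$ points, each failing with probability at most $2e^{-cdt^2}$. The second has $e^{O(d)}$ pairs, each failing with probability at most $2e^{-cd^{3/2}t^2}$. Both union bounds tend to zero. ∎

### B.3 The Sign Cannot Be Read

From now on each coordinate stands for the vector of its $n$ samples. Fix a probe and one of its gadgets. For $1\le j<\ell$, let $K_j$ be the $n\times n$ sum of outer products of the following coordinates of cell $j$: that of the gadget, those of $M-1$ spare gadgets, and $m-1$ free coordinates. Here $M=\lceil M_0\sqrt m\rceil$, with a constant $M_0$ chosen below. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $(x,K_1,\dots,K_{\ell-1})$ when the gadget is active and inactive.

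**Lemma B.3.** *Put $\rho=n/m$. There is $c_0>0$ such that if $m$ is large, $n\ge\log m$ and $m\rho^\ell\le c_0\log m$, then*
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C\sqrt{m\rho^\ell},\qquad\mathbb E_\mp\phi\le m^{1/4}(\mathbb E_\pm\phi+m^{-2})$$
*for every measurable $\phi$ with values in $[0,1]$.*

*Proof.* **Step 1: splitting into weak copies.** Fix $\tau>0$ with $\Omega_\pm-\tau e_0e_0^\top\succ0$. Take independent $\zeta^{(1)},\dots,\zeta^{(M)}$ with this covariance in each sample, and an independent standard Gaussian vector $g$. Set
$$x=\sqrt\tau g+M^{-1/2}\sum_s\zeta_0^{(s)},\qquad K_j=\sum_s\zeta_j^{(s)}\zeta_j^{(s)\top}+(\text{free part}).$$
If all copies have the sign $\pm$, this has law $\mathbb P_\pm$. To see this, apply an orthogonal transformation in the index $s$ whose first row is $M^{-1/2}\mathbf 1^\top$. It preserves each $K_j$, and it leaves one gadget attached to $x$ and $M-1$ gadgets without probes. In a gadget without its probe, the two signs are interchanged by $v^-\mapsto-v^-$, which does not change the $K_j$.

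We switch the signs of the $M$ copies one at a time. Two consecutive laws are images, under a common Markov kernel, of the two laws of
$$\Big(\sqrt\tau g+M^{-1/2}\zeta_0,\ \big(\zeta_j\zeta_j^\top+\text{free part}\big)_{1\le j<\ell}\Big).\tag{B.1}$$
The kernel adds the other copies.

**Step 2: a Gaussian mixture.** Let $\bar x$ be the first component of (B.1), scaled to unit variance. Let $v_1,\dots,v_{\ell-1}$ be independent uniform unit vectors in $\mathbb R^m$. Let $V_j$ be the $n\times m$ matrix with $V_jv_j=\zeta_j/\sqrt\kappa$ that is standard Gaussian on $v_j^\perp$. The matrices in (B.1) can be taken to be $\kappa V_jV_j^\top$. So it suffices to compare the two laws $P_\pm$ of $(\bar x,V_1,\dots,V_{\ell-1})$.

Given the $v_j$, the $n$ rows are i.i.d. $N(0,I+\mathsf V\Delta_\pm\mathsf V^\top)$, where $\mathsf V$ is block diagonal with blocks $m^{-1/4},v_1,\dots,v_{\ell-1}$. On the indices $j\ge1$, the matrix $\Delta_\pm$ equals $\Omega_\pm/\kappa-I$. Its other entries are
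$$(\Delta_\pm)_{00}=0,\qquad(\Delta_\pm)_{0j}=\frac{m^{1/4}(\Omega_\pm)_{0j}}{\sqrt{\kappa(M\tau+a-\tau)}}=O(M_0^{-1/2}).$$
On the indices $j\ge1$ we have $0\prec\Omega_\pm\prec2\kappa I$, because the source block and the sink block are each at most $\kappa I$. Choosing $M_0$ large therefore gives $\|\Delta_\pm\|\le\beta$ for a constant $\beta<1$.

**Step 3: Hermite expansion.** Let $P_0$ be the standard Gaussian law, and let $L_\pm=dP_\pm/dP_0$. All norms below are taken under $P_0$.

For symmetric $B$ with $\|B\|<1$, the density of $N(0,I+B)$ relative to $N(0,I)$ is $\sum_h\frac1{h!}{:}(\frac12z^\top Bz)^h{:}$, where the colons denote the Wick product [19]. The inner product of the $h$-th terms for $B$ and $B'$ is the coefficient of $t^h$ in $\det(I-tBB')^{-1/2}$. Hence $L_\pm=\sum_hL_{\pm,h}$, with orthogonal components
$$L_{\pm,h}=\frac1{h!}\,\mathbb E_v\,{:}\Big(\frac12\sum_{i,j}(\Delta_\pm)_{ij}\langle w_i,w_j\rangle\Big)^h{:},\qquad w_0=m^{-1/4}\bar x,\quad w_j=V_jv_j.$$

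Let $v'$ be an independent copy of $v$, and put $D=\operatorname{diag}(m^{-1/2},\langle v_1,v_1'\rangle,\dots,\langle v_{\ell-1},v_{\ell-1}'\rangle)$. Then $[L_{\pm,h}]_2^2$ is the expected coefficient of $t^h$ in $\det(I-t(\Delta_\pm D)^2)^{-n/2}$.

Write $(a)_h$ for the rising factorial. The coefficient is at most $\frac{(\ell n/2)_h}{h!}(\beta\|D\|)^{2h}$ in absolute value. Also $\mathbb E\langle v_j,v_j'\rangle^{2h}=(1/2)_h/(m/2)_h\ge m^{-h}$. Since $(1/2)_h\le h!$, we obtain
$$[L_{\pm,h}]_2^2\le\ell\beta^{2h}\frac{(\ell n/2)_h}{(m/2)_h}.$$
The last ratio is nonincreasing in $h$, because $\ell n\le m$. So for each fixed $h_1$,
$$\Big[\sum_{h\ge h_1}L_{\pm,h}\Big]_2\le C_{h_1}\rho^{h_1/2}.\tag{B.2}$$

**Step 4: the first term that sees the sign.** Expand $L_{\pm,h}$ into multigraphs with $h$ edges, each a loop or an edge of the cycle. The symmetry $v_j\mapsto-v_j$ removes every term with odd degree at a vertex $j\ge1$. In the remaining terms, all $\ell$ cycle edges have multiplicities of the same parity. A term depends on the sign only if this parity is odd.

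Thus $L_{+,h}=L_{-,h}$ for $h<\ell$, and for $h=\ell$ only the cycle itself contributes to the difference. For $\ell=2$ the same conclusion holds, with the double edge as the cycle.

By (B.2), $\mathrm{TV}(P_+,P_-)\le C\rho^{\ell/2}$. Summing over the $M$ switches proves the first claim.

Wick products factor over independent groups of variables, so
$$L_{+,\ell}-L_{-,\ell}=\frac{c'}{\sqrt m}\operatorname{tr}\big((\bar x\bar x^\top-I)B\big),\qquad B=\prod_{j=1}^{\ell-1}\Big(\frac{V_jV_j^\top}m-I\Big),\qquad|c'|\le C.$$
Let $p=\log m\le n$. The usual bound for Gaussian sample covariances and independence give $[\|B\|]_p\le C\rho^{(\ell-1)/2}$. Given $B$, the centered quadratic form has $L^p$ norm at most $C(\sqrt p\|B\|_F+p\|B\|)\le C\sqrt{pn}\|B\|$. Therefore
$$[L_{+,\ell}-L_{-,\ell}]_p\le C\sqrt p\,\rho^{\ell/2}.\tag{B.3}$$

**Step 5: rare events.** For large $m$ we have $\rho\le m^{-1/(2\ell)}$. By (B.2), the components with $h>20\ell$ have total $L^2$ norm at most $Cm^{-5}$. For $h\le20\ell$, Gaussian hypercontractivity [19] gives $[L_{\pm,h}]_p\le p^h[L_{\pm,h}]_2\le Cp^h\rho^{h/2}$. Together with (B.3), this yields
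$$\Big[\sum_{h=1}^{20\ell}L_{\pm,h}\Big]_p=o(1),\qquad\Big[\sum_{h=1}^{20\ell}(L_{+,h}-L_{-,h})\Big]_p\le C\sqrt p\,\rho^{\ell/2}.$$

Let $\psi$ take values in $[0,1]$, and put $s=P_0\psi$. Then $[\psi]_{p/(p-1)}\le s^{1-1/p}\le e^5(s+m^{-5})$. Hölder's inequality and the first bound give $s\le2P_\pm\psi+Cm^{-5}$. The second bound then gives
$$P_\mp\psi\le(1+C\sqrt p\,\rho^{\ell/2})\,P_\pm\psi+Cm^{-5}.$$
This inequality is preserved by Markov kernels. Applying it to each of the $M$ switches, we get
$$\mathbb E_\mp\phi\le\exp\big(C\sqrt{m\rho^\ell\log m}\big)\,(\mathbb E_\pm\phi+CMm^{-5}).$$
For small $c_0$ this is the second claim. ∎

### B.4 Conclusion of the Proof

Let $\bar P_\chi$ be the law of the $n$ sample pairs, averaged over the rotations. We will take $n<m$, so every cell has more than $n$ coordinates. A Haar rotation then makes its data matrix uniform among the matrices with the same $n\times n$ Gram matrix. The data can therefore be generated from the probes and the Gram matrices of the cells, without knowledge of $\chi$.

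Gram matrices are additive. Hence, if only one gadget changes state, the two data laws are images of $\mathbb P_\pm$ under a common kernel. The kernel draws the probe's other gadget given $x$, adds all remaining independent contributions, and rotates.

Let $\chi^i$ be $\chi$ with its $i$-th label changed. Passing from $\chi$ to $\chi^i$ changes two gadgets. Extra observations can be ignored, so we may take $T$ to be the largest integer allowed in each part of the theorem. For small $c$, the hypotheses of Lemma B.3 then hold.

*(a)* Let $E_\chi$ be the event that the estimator outputs $\pi_\chi$. These events are disjoint. Two applications of Lemma B.3 give
$$\bar P_\chi(E_\chi)\le m^{1/2}\big(\bar P_{\chi^i}(E_\chi)+2m^{-2}\big).$$
The average of $\bar P_{\chi^i}(E_\chi)$ over $\chi$ and $i$ equals that of $\bar P_\chi(E_{\chi^i})$, which is at most $1/m$. So the average success probability is at most $3m^{-1/2}$. By Lemma B.2, some model in the class has success probability at most $6m^{-1/2}$.

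*(b)* For small $c$, Lemma B.3 gives $\mathrm{TV}(\bar P_\chi,\bar P_{\chi^i})\le1/2$. Consider a pair formed by probe $i$ and a series in community 1. Whether it lies in one cluster changes with $\chi_i$. So the estimator is wrong on it with probability at least $1/4$, on average over $\chi$ and the rotations.

Conditioning on the event of Lemma B.2 leaves this probability at least $1/5$. There are at least $md/3$ such pairs. Hence some model in the class has at least $md/15\ge cd^2$ wrong pairs in expectation. ∎
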